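# MESH-UNIFORM CONVERGENCE OF THE NEWTON METHOD FOR AUBIN CONTINUOUS MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized equations $y\in f(x)+F(x)$ in $L^\infty$ spaces of vector functions. The map $F$ acts pointwise through finitely many arbitrary closed graphs, and the derivative of $f$ at a continuous reference solution is a multiplication operator plus a compact integral operator, both with continuous coefficients. We prove that $(f+F)^{-1}$ is Aubin continuous if and only if its consistent piecewise constant discretizations are Aubin continuous uniformly in the mesh. This is also equivalent to Q-quadratic convergence of the discrete Newton method, with a Lipschitz estimate for the limit, uniformly in the mesh, the parameter and the starting point. The best continuous and mesh-uniform moduli coincide and are given by a formula at the reference point. No convexity, monotonicity or uniqueness is assumed. For boundary value problems with smooth data and closed constraints, Aubin continuity at a merely measurable bounded solution implies that the Euler scheme has solutions approximating the state of every nearby solution to first order.

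*Mathematics Subject Classification:* 49J53, 49M15, 49M25, 65J15.
*Key words:* generalized equation, Aubin continuity, Newton's method, mesh independence.

Generalized equations in function spaces are solved on grids, and one wants the Newton method to work equally well on all fine grids. We determine when it does for the problem

$$y\in f(x)+F(x),\qquad x\in X=L^\infty(\mu;\mathbb R^n),\quad y\in Y=L^\infty(\mu;\mathbb R^m).\tag{1}$$

Here $\mu$ is a finite Borel measure with full support on a compact metric space $T$. It may have finitely many atoms, all isolated points of $T$, which carry finite-dimensional unknowns and boundary conditions. The space $T$ is a finite disjoint union of closed *pieces*, and

$$F(x)=\{z\in Y:\ (x(t),z(t))\in G_t\ \text{a.e.}\},$$

where $G_t\subset\mathbb R^n\times\mathbb R^m$ is a closed set depending only on the piece containing $t$. Nothing else is required of $G_t$. Control systems with nonconvex control, mixed or state constraints, differential variational inequalities, and Pontryagin systems for control-constrained problems all have this form; see (12) below.

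Let $x^*$ solve (1) for $y=0$, and put $\xi^*=(x^*,-f(x^*))$. We assume:

**(A)** The function $\xi^*$ is continuous, $f$ is $C^1$ near $x^*$, and $D=\nabla f(x^*)$ has the form

$$(Dx)(t)=A(t)x(t)+\int K(t,s)x(s)\,d\mu(s),\tag{2}$$

where $A$ is continuous and $t\mapsto K(t,\cdot)$ is continuous from $T$ into $L^1(\mu)$.

A *grid* is a finite Borel partition of $T$ into cells of positive measure, each inside one piece. Its *mesh* is the largest diameter of a cell. Take grids with meshes $h_N\to0$, and let $X_N\subset X$ and $Y_N\subset Y$ be their spaces of step functions. The discrete problems are

$$y\in f_N(x)+F(x),\qquad x\in X_N,\quad y\in Y_N,\tag{3}$$

where $f_N:X_N\to Y_N$. Fix step pairs $(x_N^*,z_N^*)\in\operatorname{graph}F$ converging uniformly to $\xi^*$, for instance by sampling $\xi^*$ in each cell. We require only consistency:

**(B)** For some $L,r_0>0$, each $\nabla f_N$ is $L$-Lipschitz on the points of $X_N$ within distance $r_0$ of $x^*$. Moreover, $f_N(x_N^*)\to f(x^*)$ in $Y$, and the norm of $\nabla f_N(x_N^*)-D$ as an operator from $X_N$ to $Y$ tends to zero.

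Thus $x_N^*$ solves (3) for $y_N^*=f_N(x_N^*)+z_N^*$, and $y_N^*\to0$. Our Newton method takes as $x_{k+1}$ any point of $X_N$ nearest to $x_k$ among the solutions of

$$y\in f_N(x_k)+\nabla f_N(x_k)(x_{k+1}-x_k)+F(x_{k+1}).\tag{4}$$

We write $|\cdot|$ for Euclidean and induced matrix norms, $\|\cdot\|$ for $L^\infty$ and induced operator norms, and $\|\cdot\|_1$ for the $L^1$ norm. Pairs carry the maximum norm, and $B_a(x)$ is a closed ball. The limiting normal cone to $G_t$ at $\xi$ is $\mathcal N_t(\xi)$. It consists of the limits of regular normals at points tending to $\xi$, and it has closed graph [18, Ch. 6].

A map $\Gamma$ is *Aubin continuous* at $(\bar y,\bar x)\in\operatorname{graph}\Gamma$ with constants $a,b,M$ if, whenever $y_1,y_2\in B_b(\bar y)$, each point of $\Gamma(y_1)\cap B_a(\bar x)$ is within $M\|y_1-y_2\|$ of some point of $\Gamma(y_2)$. We call $M$ a modulus. By the extended Lyusternik–Graves theorem ([9], [11, Sect. 5E]), replacing $f$ by

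$$\ell(x)=f(x^*)+D(x-x^*)$$

changes neither the Aubin continuity of $(f+F)^{-1}$ at $(0,x^*)$ nor the infimum of its moduli.

Dontchev [8] proved that, for a fixed problem in Banach spaces, Aubin continuity is equivalent to convergence of the Newton method, with a Lipschitz estimate, uniformly in the parameter and the starting point. He ended by pointing to uniformity in the grid for optimal control, under a constraint qualification and a second-order sufficient condition. Such a result is proved in [10]; for equations see [1]. In these works the solution is locally unique, and discrete stability is either assumed or derived from coercivity. For linear equations of the second kind, the transfer of invertibility to discretizations is classical [2].

Less is known without uniqueness. Dontchev and Veliov [12] obtain a priori error estimates with uniform regularity of the discrete problems as a hypothesis. Metric regularity of differential generalized equations is studied in [5], and [6] bounds the error of those Euler solutions that lie near a strongly subregular solution. We know of no earlier theorem that derives discrete stability from the Aubin property alone for a general closed graph, or that proves the converse.

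The usual perturbation argument does not give either implication. For piecewise constant data, the Aubin property supplies a solution that need not be piecewise constant, and averaging takes it out of a nonconvex graph. In the other direction, the step functions on the given grids are not dense in $L^\infty$.

We therefore work with adjoint variables, as in the coderivative criteria of Mordukhovich and Ioffe [15, 16]. These variables are bounded only in $L^1$, so they may oscillate and concentrate. We record both effects by measures of the kind introduced by DiPerna and Majda [7], and show that every such measure can be imitated on every fine grid. The resulting condition is related to normality of the Euler–Lagrange inclusion [14, 17].

Let $W$ be the compact set of all $(t,u,\eta,\tau)\in T\times\mathbb R^n\times\mathbb R^m\times[0,\infty)$ with $|u|+|\eta|+\tau=1$. For $r\ge0$ put

$$Z_r=\{(t,u,\eta,\tau)\in W:\ (u,-\eta)\in\mathcal N_t(\xi)\text{ for some }\xi\in G_t\cap B_r(\xi^*(t))\}.$$

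These sets are compact and decrease to $Z_0$ as $r\downarrow0$. Let $\mathcal M_r$ consist of the finite positive Borel measures $\nu$ on $Z_r$ that reduce to a single point mass over each atom of $\mu$ and satisfy

$$\int|\eta|\,d\nu=1,\qquad \int\psi(t)\,\tau\,d\nu=\int\psi\,d\mu\quad\text{for all }\psi\in C(T).\tag{5}$$

Define

$$\lambda_\nu=\int K(t,\cdot)^{\mathsf T}\eta\,d\nu\in L^1(\mu),\qquad J(\nu)=\int\big|u+A(t)^{\mathsf T}\eta+\tau\lambda_\nu(t)\big|\,d\nu .\tag{6}$$

By (5), $J(\nu)$ does not depend on the representative of $\lambda_\nu$. Finally, let $\sigma=\inf\{J(\nu):\nu\in\mathcal M_0\}$, with $\inf\emptyset=\infty$. This number involves only $D$ and the normal cones along the reference solution.

**Theorem 1.** *Under assumptions* (A) *and* (B), *the following are equivalent:*

(i) *$(f+F)^{-1}$ is Aubin continuous at $(0,x^*)$.*

(ii) *There are $a,b,M>0$ such that, for infinitely many $N$, the solution map of* (3) *is Aubin continuous at $(y_N^*,x_N^*)$ with constants $a,b,M$.*

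(iii) *The same holds for all sufficiently large $N$.*

(iv) *There are $\beta,\gamma,c>0$ such that, for all sufficiently large $N$, all $y\in Y_N\cap B_\beta(y_N^*)$ and all $x_0\in X_N\cap B_\beta(x_N^*)$, the method* (4) *is well defined and every sequence it generates converges to a solution $x$ of* (3), *with*
$$\|x_{k+1}-x\|\le\gamma\|x_k-x\|^2,\qquad k=0,1,\dots$$
*If $x_0$ solves* (3) *for some $y_0\in B_\beta(y_N^*)$, then also $\|x-x_0\|\le c\|y-y_0\|$.*

(v) *$J(\nu)>0$ for every $\nu\in\mathcal M_0$.*

*When these conditions hold, the infimum of the moduli in each of* (i), (ii) *and* (iii) *equals $1/\sigma$.*

The implications (iv) ⇒ (iii) ⇒ (ii) are immediate. For the others we need four lemmas, which use only (A).

Call a pair $(u,\eta)$ of integrable functions *normal at* $\xi\in\operatorname{graph}F$ if $(u(t),-\eta(t))\in\mathcal N_t(\xi(t))$ a.e. Adjoints are taken with respect to the pairing $\int\langle\cdot,\cdot\rangle\,d\mu$. Thus the dual norm on a space of step functions is $\|\cdot\|_1$, and

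$$D^*\eta=A^{\mathsf T}\eta+\int K(t,\cdot)^{\mathsf T}\eta(t)\,d\mu(t).$$

**Lemma 1.** *If $\sigma$ is finite, it is attained, so* (v) *is equivalent to $\sigma>0$. For each $\kappa<\sigma$ there is $r>0$ such that*
$$\|u+D^*\eta\|_1\ge\kappa\|\eta\|_1$$
*whenever $(u,\eta)$ is normal at some $\xi\in B_r(\xi^*)$.*

*Proof.* Let $\nu_j\in\mathcal M_{r_j}$, where $r_j\to0$ and $J(\nu_j)$ is bounded. By (5) and (6),

$$\int|u|\,d\nu_j\le J(\nu_j)+\max_t|A(t)|+\max_t\|K(t,\cdot)\|_1 ,$$

so the total masses are bounded. Along a subsequence, $\nu_j$ converges weakly to a measure $\nu$, which satisfies (5) and is carried by $Z_0$. Since the atoms are isolated, $\nu$ is a point mass over each of them. Hence $\nu\in\mathcal M_0$.

The integrand defining $\lambda_\nu$ is a continuous $L^1$-valued function on $W$. By partitions of unity it is a uniform limit of continuous functions with finite-dimensional range, and therefore $\lambda_{\nu_j}\to\lambda_\nu$ in $L^1$. By (5), replacing $\lambda_{\nu_j}$ in $J(\nu_j)$ by a continuous function $\lambda$ changes the value by at most $\|\lambda_{\nu_j}-\lambda\|_1$, and likewise for $\nu$. Continuous functions are dense in $L^1$, so $J(\nu_j)\to J(\nu)$.

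Taking $r_j=0$ gives attainment. The same argument shows that $J\ge\kappa$ on $\mathcal M_r$ for some $r>0$. Now let $(u,\eta)$ be normal at $\xi\in B_r(\xi^*)$, with $\|\eta\|_1=1$, and put $\rho=|u|+|\eta|+1$. The image $\nu$ of the measure $\rho\mu$ under $t\mapsto(t,u/\rho,\eta/\rho,1/\rho)$ belongs to $\mathcal M_r$, and $J(\nu)=\|u+D^*\eta\|_1$. □

**Lemma 2.** *There is a function $\omega$, with $\omega(h)\to0$ as $h\to0$, having the following property. If $X',Y'$ are the step spaces of a grid of mesh at most $h$, and $E:X'\to Y'$ is linear, then*
$$\|D^*\eta-E^*\eta\|_1\le\big(\omega(h)+\|D-E\|\big)\|\eta\|_1\qquad\text{for all }\eta\in Y'.$$
*Here and below, $D$ is restricted to $X'$ in such operator norms.*

*Proof.* Let $P$ denote averaging over the cells. The step function $PD^*\eta-E^*\eta$ represents the functional $x\mapsto\int\langle\eta,(D-E)x\rangle\,d\mu$ on $X'$. Its $L^1$ norm is therefore at most $\|D-E\|\,\|\eta\|_1$. Also,

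$$\|(I-P)D^*\eta\|_1\le\Big(\|(I-P)A\|+\max_t\|(I-P)K(t,\cdot)\|_1\Big)\|\eta\|_1 .$$

The operators $I-P$ have norm at most 2 in $L^1$, and they tend to zero on each continuous function as the mesh tends to zero. Hence they tend to zero uniformly on the compact set $\{K(t,\cdot):t\in T\}$. □

The next lemma turns a measure into adjoint variables on a prescribed grid.

**Lemma 3.** *For each $\varepsilon>0$ there is $h>0$, independent of the sets $G_t$, with the following property. For every grid of mesh at most $h$ and every $\nu\in\mathcal M_0$, there are a step pair $\xi\in\operatorname{graph}F$ and a step pair $(u,\eta)$, normal at $\xi$, such that*
$$\|\xi-\xi^*\|\le\varepsilon,\qquad\|\eta\|_1=1,\qquad\|u+D^*\eta\|_1\le J(\nu)+\varepsilon .$$

*Proof.* It suffices to obtain the last inequality with a fixed multiple of $\varepsilon$. A partition of unity gives a continuous kernel $\tilde K$ on $T\times T$ with $\|K(t,\cdot)-\tilde K(t,\cdot)\|_1\le\varepsilon$ for all $t$. Replacing $K$ by $\tilde K$ changes each side of the inequality by at most $\varepsilon$. We may thus assume that $K$ is continuous, say $|K|\le K_\infty$.

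Choose $\delta>0$ so that, on every set of diameter at most $3\delta$, the oscillations of $A$, of $\xi^*$, and of $K$ in either variable are at most $\varepsilon$. Require also that such a set lie in one piece, and be a singleton if it contains an atom. Fix a maximal $\delta$-separated subset of $T$, consisting of $R$ *centers*.

Consider a grid of mesh at most $h\le\delta/4$. Pick a point in each cell and assign the cell to a center nearest to that point. The cells assigned to one center form a *block*. A block $B$ has diameter at most $3\delta$ and contains the open ball of radius $\delta/4$ about its center $t_B$. Hence the measures of the blocks are bounded below by a positive number independent of the grid. The largest measure $\alpha$ of an atomless cell tends to zero with $h$. So, for small $h$, every block other than an atom has at least $m+3$ cells.

Fix such a block, and let $\nu_B$ be the part of $\nu$ over $B$. Put $A_B=A(t_B)$, $\lambda_B=\lambda_\nu(t_B)$ and

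$$\Phi(u,\eta,\tau)=\big(\eta,\ |\eta|,\ \tau,\ |u+A_B^{\mathsf T}\eta+\tau\lambda_B|\big)\in\mathbb R^{m+3}.$$

The integral of a vector function against a finite positive measure lies in the convex cone generated by its values. Since $\Phi$ is positively homogeneous, Carathéodory's theorem gives

$$\int\Phi\,d\nu_B=\sum_{j=1}^{m+3}\Phi(u_j,\eta_j,\tau_j),$$

where $\tau_j\ge0$ and $(u_j,-\eta_j)\in\mathcal N_{t_j}(\xi^*(t_j))$ for some $t_j\in B$. By (5), $\sum_j\tau_j=\mu(B)$.

Reserve one cell of $B$ for each $j$, including those with $\tau_j=0$. Represent the remaining cells by consecutive intervals starting at $0$, with lengths equal to their measures. Give a cell to $j$ if its left end lies in $[\sum_{i<j}\tau_i,\sum_{i\le j}\tau_i)$. This divides $B$ into unions of cells $E_j$ with $0<\mu(E_j)\le\tau_j+2\alpha$. Since $\sum_j\mu(E_j)=\sum_j\tau_j$,

$$\sum_j|\mu(E_j)-\tau_j|\le4(m+3)\alpha .$$

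On $E_j$ define $\xi=\xi^*(t_j)$ and $(u,\eta)=(u_j,\eta_j)/\mu(E_j)$. If $B$ is an atom, $\nu_B$ is a point mass, and we use the same definition with one term and $E_1=B$.

The resulting pair $(u,\eta)$ is normal at $\xi$, and $\|\xi-\xi^*\|\le\varepsilon$. On each block the $\mu$-integrals of $\eta$ and $|\eta|$ equal the corresponding $\nu_B$-integrals. Hence $\|\eta\|_1=1$. Moreover, both $\lambda_\nu$ and $\int K(t,\cdot)^{\mathsf T}\eta(t)\,d\mu(t)$ are uniformly within $\varepsilon$ of $\sum_BK(t_B,\cdot)^{\mathsf T}\int_B\eta\,d\mu$. Since $|\lambda_\nu-\lambda_B|\le\varepsilon$ on $B$ and $|\lambda_B|\le K_\infty$, we obtain

$$\begin{aligned}\|u+D^*\eta\|_1&\le\sum_B\sum_j\big|u_j+A_B^{\mathsf T}\eta_j+\mu(E_j)\lambda_B\big|+\varepsilon+3\varepsilon\mu(T)\\&\le J(\nu)+4R(m+3)\alpha K_\infty+2\varepsilon+4\varepsilon\mu(T).\end{aligned}$$

For small $h$ the term containing $\alpha$ is at most $\varepsilon$. The choice of $h$ involved neither $\nu$ nor $G_t$. □

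**Lemma 4.** *Let $\sigma>0$, $M>1/\sigma$ and $L,r_0>0$. There is $\beta>0$ with the following property. Let $X',Y'$ be the step spaces of a grid of mesh at most $\beta$, and let $g:X'\to Y'$ have an $L$-Lipschitz derivative on $X'\cap B_{r_0}(x^*)$. Suppose that $\bar x\in X'$ and $\bar y\in Y'$ satisfy $\bar y\in g(\bar x)+F(\bar x)$ and*

$$\max\{\|\bar x-x^*\|,\ \|\bar y\|,\ \|g(\bar x)-f(x^*)\|,\ \|\nabla g(\bar x)-D\|\}\le\beta.\tag{7}$$

*Then $(g+F)^{-1}$, acting from $Y'$ to $X'$, is Aubin continuous at $(\bar y,\bar x)$ with constants $\beta,\beta,M$. The assertions of* (iv) *hold for $g,\bar x,\bar y$, with $\gamma=3ML$ and $c=3M/2$.*

*Proof.* Fix $\kappa\in(1/M,\sigma)$ and take $r$ from Lemma 1. Choose $\rho_0>0$ with $2\rho_0\le r$ and $\omega(\rho_0)+\rho_0<\kappa-1/M$. Let $U=\{x\in X':\|x-x^*\|<\rho\}$, where $\beta<\rho\le\min\{\rho_0,r_0\}$. Let $\hat g$ be either $g$ or its linearization at a point of $U$. If $\rho$ is small enough in terms of $\rho_0$, $L$ and $\|D\|$, then (7) gives

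$$\|\hat g(x)-f(x^*)\|\le\rho_0,\qquad\|\nabla\hat g(x)-D\|\le\rho_0\qquad(x\in U).$$

Suppose that step functions $x_1,y_1,y_2$ satisfy $y_1\in\hat g(x_1)+F(x_1)$ and

$$\|y_1\|,\|y_2\|\le\rho_0/3,\qquad\|x_1-x^*\|+M\|y_1-y_2\|<\rho.\tag{8}$$

We claim that $y_2\in\hat g(x_2)+F(x_2)$ for some $x_2\in X'$ with $\|x_2-x_1\|\le M\|y_1-y_2\|$.

Minimize $\|y-y_2\|+\|x-x_1\|/M$ over the graph of $\hat g+F$ in $U\times Y'$. By (8), the sublevel set at height $\|y_1-y_2\|$ is nonempty and compact, so there is a minimizer $(x,y)$. It satisfies $\|y\|\le\rho_0$, whence $\xi=(x,y-\hat g(x))\in B_r(\xi^*)$.

By the product and change-of-variables rules [18, 6.41 and 6.7], the limiting normals to this graph at $(x,y)$ are the pairs $(u+\nabla\hat g(x)^*\eta,-\eta)$, where $(u,\eta)$ is a step pair normal at $\xi$. If $y\ne y_2$, the necessary condition for a minimum [18, 8.15] yields such a pair with

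$$\|\eta\|_1=1,\qquad\|u+\nabla\hat g(x)^*\eta\|_1\le1/M .$$

Lemma 2 then gives $\|u+D^*\eta\|_1<\kappa$, contrary to Lemma 1. Thus $y=y_2$, which proves the claim. With $\hat g=g$ and $\beta$ small, it gives the Aubin continuity.

Now let $x_0\in B_\beta(\bar x)$ and $y\in B_\beta(\bar y)$, and assume $L\beta\le2$. Write $\Delta_k=\|x_{k+1}-x_k\|$. The point $\bar x$ solves the inclusion linearized at $x_0$ for a parameter within $2\beta$ of $y$. By the claim, the first Newton subproblem has a solution in $B_{2M\beta}(\bar x)$. Its solution set is closed, so a nearest solution exists, and $\Delta_0\le(2M+1)\beta$.

For $k\ge1$, the point $x_k$ solves the inclusion linearized at $x_k$ for a parameter within $L\Delta_{k-1}^2/2$ of $y$. For small $\beta$, the claim gives by induction that $x_{k+1}$ exists and

$$\Delta_k\le\tfrac12ML\Delta_{k-1}^2\le\tfrac13\Delta_{k-1}.$$

Indeed, these inequalities keep all iterates and parameters within a fixed multiple of $\beta$ from $x^*$ and $0$, so (8) holds at each step.

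The sequence converges, and its limit $x$ solves $y\in g(x)+F(x)$ because the graph is closed. Since $\Delta_k/2\le\|x_k-x\|\le3\Delta_k/2$, we get $\|x_{k+1}-x\|\le3ML\|x_k-x\|^2$. If $x_0$ is a solution for $y_0\in B_\beta(\bar y)$, the claim gives $\Delta_0\le M\|y-y_0\|$, and the last assertion follows. □

*Proof of Theorem 1.* By Lemmas 1 and 4 and assumption (B), condition (v) implies (iv). It also implies (iii) with every modulus $M>1/\sigma$.

Next we show that (i) or (ii), with modulus $M$, forces $\sigma\ge1/M$. For (i) we may work with $\ell$ in place of $f$. Let $g$ be $\ell$ on $X$ in the first case, and $f_N$ on $X_N$ in the second. Let $(u,\eta)$ be a step pair, normal at a step pair $\xi=(x,z)$. Suppose that $x$ and $y=g(x)+z$ are interior to the balls in the Aubin property. Then

$$\|\eta\|_1\le M\|u+\nabla g(x)^*\eta\|_1.\tag{9}$$

To see this, assume first that the values of $(u,-\eta)$ are regular normals. Put $e=\eta/|\eta|$, with $e=0$ where $\eta=0$. For small $s>0$ there is $x_s$ with $\|x_s-x\|\le Ms$ and $z_s=y-se-g(x_s)\in F(x_s)$. Only finitely many points and normals are involved, so

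$$\int\big(\langle u,x_s-x\rangle-\langle\eta,z_s-z\rangle\big)\,d\mu\le o(s).$$

Substituting $z_s-z=-se-\nabla g(x)(x_s-x)+o(s)$ and dividing by $s$ gives (9). For limiting normals, pass to the limit on each cell.

Apply (9) to the functions that Lemma 3 constructs from $\nu\in\mathcal M_0$. This is allowed when $\varepsilon$ is small and the grid is fine. In case (i) we obtain $1\le M(J(\nu)+\varepsilon)$. In case (ii), for large $N$, Lemma 2 gives

$$1\le M\big(J(\nu)+\varepsilon+\omega(h_N)+2L\varepsilon+\|\nabla f_N(x_N^*)-D\|\big).\tag{10}$$

Letting $N\to\infty$ and $\varepsilon\to0$, we find $J(\nu)\ge1/M$ in both cases.

It remains to derive (i) from (v), with moduli arbitrarily close to $1/\sigma$. Fix $M>1/\sigma$ and take $\beta$ from Lemma 4. Let $y_1\in\ell(x_1)+F(x_1)$ and $y_2\in Y$ satisfy

$$\|y_1\|,\|y_2\|<\beta,\qquad\|x_1-x^*\|+M\|y_1-y_2\|<\beta.\tag{11}$$

Put $z_1=y_1-\ell(x_1)$. Subdivide the cells of a fine grid according to the values of $(x_1,z_1,y_2)$, merging each null part with a part of positive measure in the same cell. In this way we get grids with meshes tending to zero, and step functions $(x_1^j,z_1^j)\in\operatorname{graph}F$ and $y_2^j$ on them which converge in $L^\infty$ to $(x_1,z_1)$ and $y_2$.

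On the $j$th of these grids let $g_j=P_j\ell$, where $P_j$ is averaging over the cells. By (A), $g_j-\ell\to0$ uniformly on bounded sets of step functions, and $\|\nabla g_j-D\|\to0$. Lemma 4 therefore applies to $g_j$ for large $j$, at points obtained by sampling $\xi^*$, and these points tend to $(0,x^*)$. Put $y_1^j=g_j(x_1^j)+z_1^j$, so that $y_1^j\to y_1$. We obtain $x_2^j$ with

$$y_2^j\in g_j(x_2^j)+F(x_2^j),\qquad\|x_2^j-x_1^j\|\le M\|y_1^j-y_2^j\| .$$

Consequently, for each $\epsilon>0$ there are $x'$ and $y'\in\ell(x')+F(x')$ such that

$$\|y'-y_2\|\le\epsilon,\qquad\|x'-x_1\|\le M\|y_1-y_2\|+\epsilon .$$

For small $\epsilon$ the triple $(x',y',y_2)$ again satisfies (11). Repeat the construction with small summable errors $\epsilon_1,\epsilon_2,\dots$ The resulting points form a Cauchy sequence. Its limit $x_2$ satisfies $y_2\in\ell(x_2)+F(x_2)$ and

$$\|x_2-x_1\|\le M\|y_1-y_2\|+(1+M)\sum_i\epsilon_i .$$

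Hence $(\ell+F)^{-1}$ is Aubin continuous at $(0,x^*)$ with every modulus larger than $M$. □

The proof shows that one grid can certify (i). Given $a,b,M$, choose $\varepsilon$ and then $N_0$ so that (10) excludes $J(\nu)=0$ for $N\ge N_0$. This $N_0$ is determined by the data in (A) and (B), with no further dependence on the sets $G_t$. If a single problem (3) with $N\ge N_0$ has the constants $a,b,M$, then all five conditions hold.

The equivalence of (i) and (v) does not use (B). Grids of arbitrarily small mesh always exist: take the Voronoi cells of a maximal separated set.

We now turn to boundary value problems, where the continuity of the reference solution can be dropped. The unknown is $x=(p,w)\in\mathbb R^n\times L^\infty([0,1];\mathbb R^n)$. Its *state* is

$$q(t)=Q_0p+\int_0^tQw(s)\,ds\in\mathbb R^d,$$

where $Q_0$ and $Q$ are fixed matrices. Consider

$$y(t)\in\varphi(t,q(t),w(t))+F_1(w(t))\ \text{ a.e.},\qquad y_e\in\varphi_0(q(1),p)+F_0(p).\tag{12}$$

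The functions $\varphi,\varphi_0$ have values in $\mathbb R^m$ and locally Lipschitz first derivatives. The maps $F_0,F_1$ have closed graphs. Typically $w$ consists of the velocity and the control, and dummy variables make the dimensions agree. A constraint $\varphi^j(t,q,w)\in C$, with $C$ any closed set, corresponds to the constant component $-C$ of $F_1$.

With $h=1/N$ and $t_i=ih$, the Euler scheme is

$$\begin{gathered}y_i\in\varphi(t_i,q_i,w_i)+F_1(w_i)\quad(0\le i<N),\qquad y_e\in\varphi_0(q_N,p)+F_0(p),\\ q_i=Q_0p+h\sum_{j<i}Qw_j .\end{gathered}\tag{13}$$

We use maximum norms and denote the smooth part of (13) by $f_N$. Its derivative is Lipschitz on bounded sets, uniformly in $N$.

Let $x^*=(p^*,w^*)$ be any solution of (12) for $y=0$, with $w^*$ bounded and Borel. Put $\theta(t)=(t,w^*(t))$. Let $\mu$ be the image of Lebesgue measure under $\theta$, and let $T_1$ be its support. Adjoin an isolated point of mass one to carry $p$ and $y_e$. The map $\theta$ identifies $L^\infty(0,1)$ with $L^\infty(T_1,\mu)$, and $w^*$ is continuous as a function on $T_1$. The kernel in (2) on $T_1\times T_1$ is $\nabla_q\varphi\,Q\,1_{\{s<t\}}$. Thus (A) holds on the new space.

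To fit (13) to this space, take *samples* $s_i\in[t_i,t_{i+1}]$ with $\theta(s_i)\in T_1$. Let $(x_N^*,z_N^*)$ consist of the values of $\xi^*$ at the points $\theta(s_i)$ and at the atom. Let $S_1,\dots,S_R$ be a grid on $T_1$ of mesh at most $\delta\le1$, and let $n_b$ count the indices $i$ with $\theta(s_i)\in S_b$. Suppose that

$$h\le\delta,\qquad n_b\ge1\ \text{ for all }b,\qquad\sum_b|hn_b-\mu(S_b)|\le\delta.\tag{14}$$

Split $S_b$ into $n_b$ Borel sets $C_i$ of equal measure, one for each of these indices. Identify a vector $(w_i)$ with the step function equal to $w_i$ on $C_i$.

We have $\sum_i|\mu(C_i)-h|\le\delta$, and each point of $C_i$ has time coordinate $t$ within $2\delta$ of $t_i$. For such $t$, the cell $C_j$ lies wholly before $t$ if $t_j<t_i-4\delta$, and wholly after $t$ if $t_j>t_i+4\delta$. There are at most $9\delta/h$ other indices. Hence every step function satisfies

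$$\Big|\int_0^tw\,ds-h\sum_{j<i}w_j\Big|\le10\delta\|w\|,$$

and the full integral differs from the full sum by at most $\delta\|w\|$. The Lipschitz continuity of the data now gives

$$\|(x_N^*,z_N^*)-\xi^*\|+\|f_N(x_N^*)-f(x^*)\|+\|\nabla f_N(x_N^*)-D\|\le C_0\delta,\tag{15}$$

where $C_0$ depends only on the data and on $x^*$.

This leads to an existence theorem and error estimate that require no regularity in time. For Lipschitz initial value problems with nonconvex velocity sets, an estimate of order $h^{1/2}$ is given in [13], and order $h$ is discussed in [19]. For state constraints under an inward-pointing condition, see [3]. Those results are global. Ours is local, but it allows arbitrary closed boundary, mixed and state constraints.

**Theorem 2.** *Let the solution map of* (12) *be Aubin continuous at $(0,x^*)$, where $w^*$ is bounded and measurable. Then there are $a,C,N_0>0$ with the following property. For every solution $x=(p,w)\in B_a(x^*)$ of* (12) *with $y=0$ and every $N\ge N_0$, there are points $s_i\in[t_i,t_{i+1}]$ and a solution $x^N=(p^N,w^N)$ of* (13) *with $y=0$ such that*

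$$|p^N-p|+\max_i|q_i^N-q(t_i)|+\max_i|w_i^N-w(s_i)|\le Ch .$$

*The Aubin property in* (iii) *and the Newton estimates in* (iv) *hold for* (13) *at $(0,x^N)$, with constants independent of $N$ and $x$.*

*Proof.* We use a rounding theorem of Bárány and Grinberg [4] in the following form. If finitely many sets $V_i\subset\mathbb R^l$ have diameters at most $\Lambda$, and $\bar v_i\in\operatorname{conv}V_i$, then there are $v_i\in V_i$ with

$$\Big|\sum_{i<j}(v_i-\bar v_i)\Big|\le l\Lambda\qquad\text{for all }j .$$

We recall the argument. At stage $j$ we have points of $\operatorname{conv}V_i$, $i<j$, with sum $\sum_{i<j}\bar v_i$. All but at most $l$ of them are *settled*, meaning that they lie in $V_i$ and will not be changed. To reach the next stage, add $\bar v_j$ and apply the Shapley–Folkman lemma to the sum of the unsettled points. At the end, settle the remaining points arbitrarily. The final $j$th partial sum differs from the sum at stage $j$ in at most $l$ terms.

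By Theorem 1, $\sigma>0$. Fix $M>1/\sigma$ and take $\beta$ from Lemma 4, with $r_0=1$ and a Lipschitz constant $L$ common to all $\nabla f_N$ on the relevant bounded set. Let $a,\delta\in(0,1)$ be small, as specified below, and fix a grid $S_1,\dots,S_R$ on $T_1$ of mesh at most $\delta$.

Given $x$, let $E\subset[0,1]$ be a set of full measure on which $\theta(s)\in T_1$, $|w(s)-w^*(s)|\le a$, and the first inclusion in (12) holds. Define

$$v(s)=\big(Qw(s),\,1_{S_1}(\theta(s)),\dots,1_{S_R}(\theta(s))\big)\in\mathbb R^{d+R}.$$

The mean of $v$ over $[t_i,t_{i+1}]$ lies in the convex hull of $v(E\cap[t_i,t_{i+1}])$. Hence there are $s_i\in E\cap[t_i,t_{i+1}]$ with

$$\Big|h\sum_{i<j}v(s_i)-\int_0^{t_j}v\,ds\Big|\le C_1h,\qquad j=1,\dots,N,\tag{16}$$

where $C_1$ is independent of $N$ and $x$. The last $R$ components of (16), for $j=N$, give (14) for all $N$ beyond a threshold independent of $x$. So (15) holds for these samples.

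Put $\bar x=(p,(w(s_i))_i)$. By the first $d$ components of (16), its Euler states $\bar q_i$ are within $C_1h$ of $q(t_i)$. The point $\bar x$ solves (13) for the parameter

$$\bar y_i=\varphi(t_i,\bar q_i,w(s_i))-\varphi(s_i,q(s_i),w(s_i)),\qquad\bar y_e=\varphi_0(\bar q_N,p)-\varphi_0(q(1),p),$$

and $\|\bar y\|\le C_2h$, with $C_2$ independent of $N$ and $x$.

Since $\|\bar x-x_N^*\|\le a$, (15) bounds the other three quantities in (7) by $C_3(a+\delta)$, where $C_3$ does not depend on $a$, $\delta$, $N$ or $x$. Choose $a$ and $\delta\le\beta$ so that this is at most $\beta/2$. For large $N$, Lemma 4 then gives a solution $x^N$ for $y=0$ with $\|x^N-\bar x\|\le MC_2h$. This proves the estimate. After increasing $N_0$, condition (7) also holds at $(0,x^N)$, and Lemma 4 gives the last assertion. □

The full equivalence extends to measurable solutions as well. Call samples chosen for each $N$ *equidistributed* if

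$$h\sum_i\psi(\theta(s_i))\to\int_0^1\psi(\theta(s))\,ds\qquad\text{for all }\psi\in C(T_1).$$

All samples have this property when $w^*$ is Riemann integrable. For any $w^*$, independent uniformly distributed $s_i\in[t_i,t_{i+1}]$ have it almost surely, by Hoeffding's inequality, the Borel–Cantelli lemma and the separability of $C(T_1)$.

**Corollary 1.** *Let $x^*$ be a bounded measurable solution of* (12) *for $y=0$, and let $(x_N^*,z_N^*)$ be formed from equidistributed samples. Then all conclusions of Theorem 1 hold for the problem* (12) *and the Euler scheme* (13).

*Proof.* For each $\delta$ choose a grid on $T_1$ of mesh at most $\delta$ whose cells have $\mu$-null boundaries. Equidistribution gives (14) for all large $N$. Letting $\delta=\delta_N$ tend to zero slowly enough, we obtain (B) from (15). □

For (12), condition (v) has a familiar meaning. The function $\lambda_\nu$ equals $Q^{\mathsf T}\pi(t)$ on $T_1$, where $\pi$ is a costate of bounded variation. The equation $J(\nu)=0$ is then an Euler–Lagrange system with zero cost multiplier, and the part of $\nu$ on $\{\tau=0\}$ allows for the measures attached to state constraints.

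Theorem 2 and Corollary 1 remain true, with the same proofs, if some components of $q_i$ in the first inclusion of (13) are replaced by those of $q_{i+1}$. This happens to the costate in the optimality system of an Euler-discretized control problem, for which (4) is the sequential quadratic programming iteration.

The restriction on how $G_t$ depends on $t$ cannot be relaxed to Lipschitz dependence. Let $H\subset[0,1]$ be a compact set of positive measure containing no rational number, and consider

$$\dot q=\psi(t,q)+y(t),\qquad q(1)-q(0)=y_e,\qquad\psi(t,q)=\operatorname{sign}(q)\max\{|q|-\operatorname{dist}(t,H),0\}.$$

This has the form (12) with a time-dependent $F_1$, once a copy of $q$ is included in $w$. The function $\psi$ is Lipschitz and nondecreasing in $q$, and it equals $q$ for $t\in H$. Hence $q(1)-q(0)$ is a strongly increasing function of $q(0)$, and the solution is unique and Lipschitz in the parameters. At each rational node, however, $\psi(t_i,\cdot)$ vanishes near zero. The Euler scheme therefore has no small solution for $y=0$, $y_e\ne0$, and its solution map is not Aubin continuous at the origin for any $N$.

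Finally, all our results concern uniform norms. They make no assertion about the weaker metrics used for bang-bang controls, or about optimality systems in which measures are among the unknowns.
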